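\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{Optimal Truncation Rates for the Functional Principal Component Expansion of a Conditional Copula}
\end{center}
\vspace{5mm}

\noindent\textbf{Abstract.} Functional principal component methods replace a conditional copula by its mean and $K$ terms of a Karhunen-Lo\`eve expansion. We determine the worst-case cost of this truncation. Without any regularity assumption, the eigenvalues of a $d$-variate conditional copula process are $O(k^{-2-1/d})$, and this order is attained. The truncation error therefore has exact order $K^{-1/2-1/(2d)}$, which is $K^{-3/4}$ in the bivariate case. If the $K$-term approximations must themselves be copulas, then no choice of basis achieves this rate. The optimal order becomes that of the checkerboard approximation, $K^{-1/d}$, exactly for $d\ge4$ and up to a factor of at most $\sqrt{\log K}$ for $d=2,3$. We also find the optimal exponents when the copula is $s$-smooth in $p$ covariates ($s\le2$ for the constrained problem), and we deduce how many components an estimator needs.\\

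\noindent\textbf{Keywords.} conditional copula process; Karhunen-Lo\`eve expansion; eigenvalue decay; Kolmogorov width; shape-preserving approximation.

\subsection*{1. Introduction}
Let $Y=(Y_1,\dots,Y_d)$, $d\ge2$, be a random vector observed together with a covariate $X$. Write
\[ H_x(y)=\mathbb{P}(Y_1\le y_1,\dots,Y_d\le y_d\mid X=x),\qquad y\in\mathbb{R}^d, \]
and let $F_{1x},\dots,F_{dx}$ be the margins of $H_x$. When they are continuous, the conditional form of Sklar's theorem \cite{patton} provides exactly one copula $C_x$ with
\[ H_x(y)=C_x\big(F_{1x}(y_1),\dots,F_{dx}(y_d)\big). \]

The kernel estimators of \cite{gijbels,veraverbeke} treat each value of $x$ separately. For $d=2$, Djaloud and Seck \cite{djaloud} proposed instead to regard $C_X$ as a random element of $L^2([0,1]^d)$ and to keep the first $K$ terms of its Karhunen-Lo\`eve expansion:
\begin{equation}\label{trunc}
C_x(u)\approx\bar C(u)+\sum_{k=1}^K\alpha_k(x)\varphi_k(u),\qquad u\in[0,1]^d.
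\end{equation}
Here $\bar C=\E C_X$ is the partial copula and the $\varphi_k$ are the principal components. Their analysis takes \eqref{trunc} as an identity for some fixed $K$. This leaves two questions, on which the usefulness of the approach depends. How large can the neglected part be? And can the right-hand side be made a copula, possibly with other basis functions, without a loss of accuracy?

Classical approximation theory gives three upper bounds for the first question. The checkerboard approximation \cite{li} has error $O(K^{-1/d})$. Hyperbolic crosses approximate every distribution function on $[0,1]^d$ in $L^2$ with error $O(K^{-1/2}(\log K)^{d-1})$, see \cite{dung}. For $d=2$, neither bound is better than $K^{-1/2}$. Finally, smoothness of order $s$ in $x\in[0,1]^p$ gives $O(K^{-s/p})$, as for any integral kernel \cite{birman}. Concerning the second question, it is well known that truncated expansions may leave the space of probability distributions \cite{petersen}. Linear models that are designed to stay inside it include mixtures of fixed copulas, Bernstein copulas \cite{sancetta}, and the constrained sparse grid splines of \cite{kauermann,schellhase}, whose purpose is to use far fewer coefficients than a full grid. We know of no earlier lower bound that applies to all such models.

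In this paper, we answer both questions. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the process $C_X$, and let $e_K$ be the root mean squared $L^2$ error of \eqref{trunc}. Let $e_K^+$ be the least error of any $K$-term expansion whose values are copulas. With suprema over all conditional copula processes, we prove that
\[ \sup\lambda_k\asymp k^{-2-1/d},\qquad \sup e_K\asymp K^{-1/2-1/(2d)},\qquad \frac{K^{-1/d}}{\sqrt{\rho(K)}}\lesssim\sup e_K^+\lesssim K^{-1/d}, \]
where
\begin{equation}\label{rho}
\rho(K)=\log K\ \ (d=2),\qquad\rho(K)=\log\log K\ \ (d=3),\qquad\rho(K)=1\ \ (d\ge4).
\end{equation}
Thus the exponent of the principal component expansion exceeds $1/2$ in every dimension, whereas no linear model made of copulas improves on the exponent of the checkerboard, even with a basis adapted to the process. For copulas that are $s$-smooth in $p$ covariates, the optimal orders are as follows, up to logarithmic factors.
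\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & s/p\le1/d & 1/d\le s/p\le1 & s/p\ge1\\ \hline
\text{principal components} & K^{-(1+1/d)/2} & K^{-(1+s/p)/2} & K^{-s/p}\\
\text{copula-valued expansions }(s\le2) & K^{-1/d} & K^{-s/p} & K^{-s/p}
\end{array}
\]
We do not determine all the logarithmic factors. For $s>\max(2,p/d)$, the second row is proved only as a lower bound.

Our upper bounds follow the usual discretization method for widths of intersections of smoothness classes (see \cite{vasileva} and the work of Galeev cited there). The main difficulty is the lower bound for $e_K^+$, which is an average-case version of the relative width of Konovalov \cite{konovalov}. We build copulas on the randomized Frolov lattices of \cite{krieg,ullrich}, and we show that every copula close to one of them must put mass on very small cubes around the lattice points. The proof uses a dual certificate, an idea familiar from the recovery of sparse nonnegative measures \cite{decastro}. Our certificate is an average over the random paths used in \cite{levin} to prove P\'olya's recurrence theorem.

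Section 2 defines the two truncation errors. Section 3 establishes the decay of the eigenvalues, and Section 4 treats copula-valued expansions. Section 5 deals with smoothness in the covariate and with estimation. The lattice facts that we need are collected in the Appendix.

\subsection*{2. Conditional copula process and truncation errors}
We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on $d$ and, in Section 5, on the constants in the hypotheses. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Throughout, $K\ge3$. Since the errors are bounded and nonincreasing in $K$, it is enough to prove our estimates for large $K$. A box is a product of intervals, $|R|$ is the volume of a box $R$, and $\dist_q$ is the distance in $L^q([0,1]^d)$.

Let $\Cop$ be the set of $d$-variate copulas. It is convex, and compact in $L^2([0,1]^d)$. The probability measure associated with $C\in\Cop$ is denoted by $\mu_C$. Since its margins are uniform,
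\begin{equation}\label{lip}
\mu_C(R)\le\text{the shortest side of the box }R,\qquad |C(u)-C(u')|\le\sum_{i=1}^d|u_i-u_i'|.
\end{equation}
Put $\partial=\partial_1\cdots\partial_d$. Let $f$ be a linear combination of tensor products of Lipschitz functions, and suppose that $f(u)=0$ whenever some $u_i=1$. Then $f(u)=(-1)^d\int_{[u,\mathbf 1]}\partial f$, where $\mathbf1=(1,\dots,1)$, and Fubini's theorem gives
\begin{equation}\label{parts}
\int f\,d\mu_C=(-1)^d\langle C,\partial f\rangle,\qquad C\in\Cop.
\end{equation}

A conditional copula process is a random element $C_X$, where $x\mapsto C_x\in\Cop$ is measurable. Every such map comes from a pair $(Y,X)$, as one sees by taking $H_x=C_x$. The covariance operator is $\Gamma=\E[(C_X-\bar C)\otimes(C_X-\bar C)]$, and $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues.

A $K$-term expansion $\psi_0+\sum_{k\le K}a_k(x)\psi_k$ takes its values in an affine subspace of dimension at most $K$. We therefore define
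\[ e_K^2=\inf_A\E\dist_2(C_X,A)^2,\qquad (e_K^+)^2=\inf_A\E\dist_2(C_X,A\cap\Cop)^2, \]
where $A$ ranges over the affine subspaces of $L^2([0,1]^d)$ of dimension at most $K$. The distance to the empty set is infinite. In the definition of $e_K^+$, only the sum has to be a copula: the functions $\psi_k$ and the scores $a_k(x)$ are otherwise arbitrary.

Let $I_m$ denote multilinear interpolation on the grid $\{0,1/m,\dots,1\}^d$. The following facts are classical.

\head{Lemma 2.1.} We have $e_K^2=\sum_{k>K}\lambda_k$. For $C\in\Cop$, the function $I_mC$ is a copula, it belongs to a fixed linear space of dimension $m^d$, and $\|C-I_mC\|_\infty\le d/m$. In particular, $e_K\le e_K^+\le2dK^{-1/d}$.

\head{Proof.} Let $\Pi$ be the orthogonal projection onto the direction of $A$. The mean squared distance to $A$ is least when $\bar C\in A$, and it then equals $\operatorname{tr}\Gamma-\operatorname{tr}(\Pi\Gamma)$. This is minimized by the first $K$ eigenfunctions. Next, $I_mC$ spreads the $\mu_C$-mass of each grid cell uniformly over that cell, which preserves the margins. The value $I_mC(u)$ is an average of the values of $C$ at the vertices of the cell containing $u$, so the error bound follows from \eqref{lip}. Finally, take $m=\lfloor K^{1/d}\rfloor$.\fin

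\subsection*{3. Universal decay of the eigenvalues}
For later use, we work with a class larger than $\Cop$. Let $\mathcal F_\delta$ consist of the functions $F(u)=\nu([0,u])$ such that $\|F\|_\infty\le\delta$ and $\nu$ is a signed measure with $|\nu|\le\mu_C$ for some $C\in\Cop$. Then $\Cop\subset\mathcal F_1$.

Let $P_j$ be piecewise linear interpolation on $[0,1]$ with mesh $2^{-j}$, and let $P_{-1}=0$. For $\kappa\in\mathbb{N}_0^d$, put
\[ |\kappa|=\sum_i\kappa_i,\qquad\kappa^*=\max_i\kappa_i,\qquad F_\kappa=\bigotimes_{i=1}^d(P_{\kappa_i}-P_{\kappa_i-1})F. \]
Functions in $\mathcal F_\delta$ satisfy the Lipschitz bound in \eqref{lip}, so
\begin{equation}\label{faber}
I_{2^J}F=\sum_{\kappa^*\le J}F_\kappa,\qquad\|F-I_{2^J}F\|_\infty\le d\,2^{-J}.
\end{equation}
We shall use the theorem of Kashin \cite{kashin}, in the sharp form of Garnaev and Gluskin \cite{garnaev}: for all integers $k,N\ge1$, there is a subspace $E\subset\mathbb{R}^N$ of dimension at most $k$ such that
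\begin{equation}\label{kgg}
\inf_{c'\in E}\|c-c'\|_{\ell^\infty}^2\lesssim\frac{\log(e+N/k)}{k}\,\|c\|_{\ell^2}^2\qquad\text{for all }c\in\mathbb{R}^N.
\end{equation}

\head{Lemma 3.1.} For each $\kappa$ and each integer $k\ge1$, there is a linear space $V_{\kappa,k}$ of dimension at most $k$ such that, for all $\delta>0$ and $F\in\mathcal F_\delta$,
\[ \dist_\infty(F_\kappa,V_{\kappa,k})^2\lesssim\min(2^{-\kappa^*},\delta)\,\frac{\log(e+2^{|\kappa|}/k)}{k}. \]
If $k\ge2^{|\kappa|}$, the distance is zero.

\head{Proof.} In one variable, if $f(0)=0$, then $P_0f(t)=f(1)t$. For $j\ge1$, the function $(P_j-P_{j-1})f$ is a tent on each dyadic interval of length $2^{1-j}$. The height of the tent is half the difference between the increments of $f$ over the two halves of the interval.

Taking tensor products, we get $F_\kappa=\sum_Rc_R\Lambda_R$. The sum runs over at most $2^{|\kappa|}$ boxes that tile $[0,1]^d$, each with shortest side at most $2^{1-\kappa^*}$. The functions $\Lambda_R$ do not depend on $F$, take values in $[0,1]$, and are nonzero on disjoint sets. Moreover, $|c_R|\le|\nu|(R)$ and $|c_R|\le2^d\delta$. By \eqref{lip},
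\[ \sum_Rc_R^2\le\max_R|c_R|\sum_R|c_R|\le\min(2^{1-\kappa^*},2^d\delta). \]
If $k\ge2^{|\kappa|}$, take the span of all the $\Lambda_R$. Otherwise, apply \eqref{kgg} to the vector $(c_R)$.\fin

\head{Proposition 3.1.} There are linear spaces $V_K$ and $V_K'$ of dimension at most $K$, depending only on $K$ and $d$, such that
\begin{align}
\sup_{C\in\Cop}\dist_\infty(C,V_K)&\lesssim K^{-1/2-1/(2d)},\label{up1}\\
\sup_{F\in\mathcal F_\delta}\dist_\infty(F,V_K')&\lesssim(\log K)^{2d}(\delta/K)^{1/2}+K^{-1}\qquad(\delta>0).\label{up2}
\end{align}

\head{Proof.} Fix an integer $m\ge1$, and apply \eqref{faber} to $F\in\Cop$ with $J=(d+1)m$. The terms with $\kappa^*\le m$ add up to $I_{2^m}F$, which we keep at a cost of $2^{dm}$ dimensions. For the other terms, put
\[ t=\kappa^*-m\in\{1,\dots,dm\},\qquad r=\sum_i(\kappa^*-\kappa_i),\qquad\text{so that}\quad|\kappa|=dm+dt-r. \]

If $r\ge2dt$, we use Lemma 3.1 with $k=2^{|\kappa|}\le2^{dm-r/2}$ and make no error. For a given $r$, there are at most $r(r+1)^d$ such indices. Together they require $O(2^{dm})$ dimensions.

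If $r<2dt$, we take $k=\lceil2^{dm-t/2}\rceil\le2^{1+dm-t/2}$. For a given $t$, there are at most $(2dt)^d$ such indices, so these also require $O(2^{dm})$ dimensions. The sum of their errors is at most a constant times
\[ \sum_{t\ge1}t^d\left(2^{-m-t}\,t\,2^{-dm+t/2}\right)^{1/2}\lesssim2^{-(d+1)m/2}. \]
The remainder in \eqref{faber} is of smaller order. Choosing the largest $m$ for which the total dimension is guaranteed to be at most $K$, we have $2^{dm}\asymp K$ and obtain \eqref{up1}.

For \eqref{up2}, take $J=\lceil\log_2K\rceil$, and use $k=\lfloor K/(J+1)^d\rfloor$ for each of the $(J+1)^d$ terms in \eqref{faber}. Each term has error $O((\delta J^{d+1}/K)^{1/2})$, and $(3d+1)/2\le2d$.\fin

The extremal process is obtained by applying the nested scrambling of Owen \cite{owen} to the comonotone copula.

\head{Proposition 3.2.} There is a conditional copula process, with $X$ uniform on $[0,1]$, such that $\lambda_k\gtrsim k^{-2-1/d}$ for all $k\ge1$.

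\head{Proof.} Arrange the binary digits of $X$ into an array $\varepsilon=(\varepsilon_{i,w})$ of independent fair bits, where $1\le i\le d$ and $w$ runs over all finite binary words, including the empty word. Let $B_1,B_2,\dots$ be further independent fair bits. With $\oplus$ denoting addition modulo $2$, set
\[ U_i=\sum_{j\ge1}2^{-j}\big(B_j\oplus\varepsilon_{i,B_1\cdots B_{j-1}}\big). \]
For fixed $\varepsilon$, the digits of each $U_i$ are independent and fair. Hence the distribution function of $U$ given $\varepsilon$ is a copula $C^\varepsilon$, which we take as $C_X$.

Let $\Lambda(u)=\prod_i(1-|2u_i-1|)$ and $Z(\varepsilon)=\int\Lambda\,d\mu_{C^\varepsilon}$. Unconditionally, $U$ is uniform on the cube, so $\E Z=2^{-d}$. On the other hand, $Z(0)=1/(d+1)>2^{-d}$. The function $Z$ is continuous in the product topology, and the law of $\varepsilon$ has full support. Therefore $\Var Z>0$.

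Fix $m\ge0$. For a dyadic cube $Q$ of side $2^{-m}$, let $\Lambda_Q$ be the copy of $\Lambda$ rescaled to $Q$. The functions $f=\sum_Qa_Q\,\partial\Lambda_Q$ form a space of dimension $2^{dm}$, and $\|f\|_2^2=4^d2^{dm}\sum_Qa_Q^2$. When $B_1\cdots B_m=w$, the first $m$ digits of $U$ specify a cube $Q_w$. By \eqref{parts},
\[ (-1)^d\langle C^\varepsilon,f\rangle=2^{-m}\sum_{w\in\{0,1\}^m}a_{Q_w}Z_w, \]
where $Z_w$ is the value of $Z$ at the subarray indexed by the words that begin with $w$. The $Z_w$ are independent copies of $Z$. They are independent of the cubes $Q_w$, which depend only on words shorter than $m$. Each $Q_w$ is uniform among the $2^{dm}$ cubes. Conditioning on the cubes, we find
\[ \langle\Gamma f,f\rangle=\Var\langle C^\varepsilon,f\rangle\ge2^{-2m}\,2^m\,2^{-dm}\Var Z\sum_Qa_Q^2\gtrsim2^{-(2d+1)m}\|f\|_2^2. \]
The max-min principle gives $\lambda_{2^{dm}}\gtrsim2^{-(2d+1)m}$. The claim follows because $\lambda_k$ is nonincreasing.\fin

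\head{Theorem 3.1.} Every conditional copula process satisfies
\[ \lambda_k\lesssim k^{-2-1/d},\qquad e_K\lesssim K^{-1/2-1/(2d)}. \]
A single process attains both orders for all $k$ and $K$. Moreover, for $2\le q\le\infty$,
\[ \inf_{\dim V\le K}\ \sup_{C\in\Cop}\dist_q(C,V)\asymp K^{-1/2-1/(2d)}. \]

\head{Proof.} For every process and every linear space $V$ of dimension at most $K$, we have
\[ e_K\le\sup_{C\in\Cop}\dist_q(C,V)\le\sup_{C\in\Cop}\dist_\infty(C,V). \]
Also, $K\lambda_{2K}\le\sum_{k>K}\lambda_k=e_K^2$. The upper bounds now follow from \eqref{up1}, and the lower bounds from Proposition 3.2.\fin

Uniform margins can be imposed on the approximations at no cost. Let $G_{(i)}(t)$ be the value of a function $G$ when $u_i=t$ and all other coordinates equal $1$. The affine map
\[ G\longmapsto G+\sum_i\big(u_i-G_{(i)}(u_i)\big)\prod_{j\ne i}u_j-(d-1)\big(1-G(\mathbf1)\big)\prod_ju_j \]
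fixes every copula and is $2d$-Lipschitz for the uniform norm. It sends the elements of $V_K$ to distribution functions of signed measures with uniform margins. The loss found in the next section is therefore due to nonnegativity alone.

\subsection*{4. Copula-valued expansions}
Let $N=2^l$, with $l$ a large integer. Lemma A.1 provides a constant $a=a(d)\in(0,1]$, a random set $\mathcal P\subset\mathbb{R}^d$ and a random weight $\omega\in[1/N,2^d/N]$ with the following properties. Here $S(g)=\omega\sum_{z\in\mathcal P}g(z)$.
\begin{itemize}
\item[(P.1)] Distinct points $z,z'\in\mathcal P$ satisfy $\prod_i|z_i-z_i'|\ge a/N$.
\item[(P.2)] For every box $R\subset[0,1]^d$, we have $\big|S(\I_R)-|R|\big|\lesssim(\log N)^{d-1}/N$.
\item[(P.3)] For bounded measurable $g$ with compact support, $\E S(g)=\int g$ and $\Var S(g)\lesssim\|g\|_2^2/N$.
\end{itemize}
The first two properties hold for every realization. Put
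\[ \eta=a/32,\qquad\gamma=2^{-d}\eta,\qquad Q(h)=[-h,h]^d,\qquad W=[1/8,3/8]^d,\qquad\mathcal Z=\mathcal P\cap W. \]
Let $\sigma$ be the measure that spreads mass $\gamma\omega$ uniformly over each cube $z+Q(\eta/N)$, $z\in\mathcal Z$. By (P.1), two points of $\mathcal Z$ differ by at least $a/N$ in every coordinate. The projections of these cubes onto any axis are therefore disjoint, and the marginal densities of $\sigma$ are at most $1$. By (P.2), $\#\mathcal Z\asymp N$ and the total mass $m_\sigma$ of $\sigma$ is at least $m_0:=\gamma4^{-d}/2$.

We complete $\sigma$ to a copula without adding mass near $W$. Since $\sigma$ is carried by $[0,1/2]^d$, we have $m_\sigma\le1/2$. The functions
\[ G_i(t)=\frac{t-\sigma\{u:u_i\le t\}}{1-m_\sigma} \]
are continuous distribution functions on $[0,1]$, with $G_i(1/2)\le1/2$. Define
\begin{equation}\label{complete}
C^\sigma(u)=\sigma([0,u])+(1-m_\sigma)\big(G_1(u_1)+G_2(u_2)-1\big)_+\prod_{i\ge3}G_i(u_i).
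\end{equation}
This is a distribution function with uniform margins. The second term vanishes on $[0,1/2]^d$, so $\mu_{C^\sigma}$ agrees with $\sigma$ on that cube.

Let $C_0$ be the copula obtained from \eqref{complete} when $\sigma$ is replaced by the measure $\sigma_0$ with density $\gamma\I_W$. The number $\sigma([0,u])$ is the average of $\gamma S(\I_{W\cap(-\infty,u-y]})$ over $y\in Q(\eta/N)$. By (P.2), it differs from $\sigma_0([0,u])$ by $O((\log N)^{d-1}/N)$. The denominators in the definition of the $G_i$ are at least $1/2$, so
\begin{equation}\label{close}
\|C^\sigma-C_0\|_\infty\lesssim(\log N)^{d-1}/N.
\end{equation}

We now construct the certificate. It is a minorant of the indicator of a cube whose volume is of order $N^{-d}$, but it is built only from boxes whose volume is of order $1/N$. This keeps its mixed derivative small.

\head{Lemma 4.1.} Let $\Sigma=\{\kappa\in\mathbb{N}_0^d:|\kappa|=l\}$. There is a linear combination $\psi$ of tensor products of Lipschitz functions on $\mathbb{R}^d$ such that:
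\begin{itemize}
\item[(i)] $\psi\le\I_{Q(2\eta/N)}$ everywhere, and $\psi=1$ on $Q(\eta/N)$;
\item[(ii)] if $\psi(u)\ne0$, then some $\kappa\in\Sigma$ satisfies $|u_i|\le4\eta2^{-\kappa_i}$ for all $i$;
\item[(iii)] $\|\psi\|_2\lesssim1$ and $\|\partial\psi\|_2^2\lesssim N\rho(N)$, with $\rho$ as in \eqref{rho}.
\end{itemize}

\head{Proof.} Choose $\kappa^0$ uniformly in $\Sigma$. For each $i$, construct a random path $\pi_i$ in $\Sigma$ that starts at $\kappa^0$ and ends at the corner with $\kappa_i=l$, as follows. While $r=l-\kappa_i$ is positive, choose $j\ne i$ with probability $\kappa_j/r$, and move one unit from coordinate $j$ to coordinate $i$.

The layer $\{\kappa\in\Sigma:\kappa_i=l-r\}$ has $n_r=\binom{r+d-2}{d-2}$ elements. If the current state is uniform on this layer, then a given state $\kappa'$ of the next layer is reached with probability
\[ \frac1{n_r}\sum_{j\ne i}\frac{\kappa_j'+1}{r}=\frac{r+d-2}{r\,n_r}. \]
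This does not depend on $\kappa'$. Given $\kappa_i^0$, the path is thus uniform on each layer that it visits. Hence $\mathbb{P}(\kappa\in\pi_i)\le1/n_{l-\kappa_i}$, and the weights $w_\kappa=\sum_i\mathbb{P}(\kappa\in\pi_i)$ satisfy
\begin{equation}\label{energy}
\sum_{\kappa\in\Sigma}w_\kappa\le d(l+1),\qquad\sum_{\kappa\in\Sigma}w_\kappa^2\le d^2\sum_{r=0}^l\frac1{n_r}\lesssim\rho(N).
\end{equation}

Independently of the paths, let $\tau$ be uniform on $[1,2]^d$. For $\kappa\in\mathbb{Z}^d$, put
\[ R_\kappa=\{u:|u_i|\le\eta\tau_i2^{-\kappa_i}\text{ for all }i\}, \]
so that $2R_\kappa=R_{\kappa-\mathbf1}$. Define
\[ \Psi=\I_{R_{\kappa^0}}-\sum_{i=1}^d\sum_{\kappa\in\pi_i}\big(\I_{2R_\kappa}-\I_{R_\kappa}\big),\qquad\psi=\E\Psi. \]
Every subtracted term is nonnegative, so $\Psi\le1$. All the boxes contain $Q(\eta/N)$, so $\Psi=1$ there. Outside $R_{\kappa^0}$, we have $\Psi\le0$.

It remains to consider $u\in R_{\kappa^0}$ with $|u_i|>2\eta/N$ for some $i$. Such a point is not in the last box of $\pi_i$. Let $\kappa$ be the first state of $\pi_i$ with $u\notin R_\kappa$. The preceding box contains $u$ and is contained in $2R_\kappa$. Thus $u\in2R_\kappa\setminus R_\kappa$, which gives $\Psi(u)\le0$. This proves (i), and (ii) is immediate.

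For (iii), put $\phi(t)=\min\{1,(2-|t|)_+\}$ and $\phi_\kappa(u)=\E\,\I_{R_\kappa}(u)=\prod_i\phi(2^{\kappa_i}u_i/\eta)$. Then
\[ \psi=\sum_{\kappa\in\Sigma}\Big[\big(\mathbb{P}(\kappa^0=\kappa)+w_\kappa\big)\phi_\kappa-w_\kappa\phi_{\kappa-\mathbf1}\Big],\qquad\mathbb{P}(\kappa^0=\kappa)\le w_\kappa. \]
The function $\partial\phi_\kappa$ is carried by the set where $\eta2^{-\kappa_i}<|u_i|<2\eta2^{-\kappa_i}$ for all $i$. These sets are disjoint for distinct $\kappa\in\mathbb{Z}^d$. Moreover, $\|\phi_\kappa\|_2^2\asymp2^{-|\kappa|}$ and $\|\partial\phi_\kappa\|_2^2\asymp2^{|\kappa|}$, where $|\kappa|$ still denotes the sum of the coordinates. By \eqref{energy}, $\|\psi\|_2\lesssim lN^{-1/2}\lesssim1$ and $\|\partial\psi\|_2^2\lesssim N\rho(N)$.\fin

\head{Lemma 4.2.} There is a random variable $\Theta\ge0$, with $\E\Theta^2\lesssim N^2\rho(N)$, such that every copula $D$ satisfies
\[ \sum_{z\in\mathcal Z}\mu_D\big(z+Q(2\eta/N)\big)\ge m_0-\Theta\,\|D-C^\sigma\|_2. \]

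\head{Proof.} Put $f=\sum_{z\in\mathcal Z}\psi(\cdot-z)$ and $\Theta=\|\partial f\|_2$. By Lemma 4.1(ii), $f$ vanishes outside $[0,1/2]^d$. Suppose that $z,z'\in\mathcal Z$, $u\in z'+Q(\eta/N)$ and $\psi(u-z)\ne0$. Then $\prod_i|z_i-z_i'|\le(5\eta)^d/N<a/N$, so $z=z'$ by (P.1). It follows that $f=1$ on the support of $\sigma$, and hence $\int f\,d\mu_{C^\sigma}=m_\sigma$.

Since $\mu_D$ is nonnegative, Lemma 4.1(i) and \eqref{parts} give
\[ \sum_{z\in\mathcal Z}\mu_D\big(z+Q(2\eta/N)\big)\ge\int f\,d\mu_D\ge m_\sigma-\Theta\,\|D-C^\sigma\|_2. \]
To bound $\Theta$, note that $\partial f(u)=\omega^{-1}S\big(\I_W\,(\partial\psi)(u-\cdot)\big)$ and $\omega^{-1}\le N$. Applying (P.3) and integrating over $u$, we obtain
\[ \E\Theta^2\lesssim N\|\partial\psi\|_2^2+N^2\|\I_W*\partial\psi\|_2^2. \]
The function $\I_W*\partial\psi$ is an alternating sum of $2^d$ translates of $\psi$. Lemma 4.1(iii) completes the proof.\fin

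Next we show that independent copies of $\sigma$ cannot be aligned with a space of small dimension. Let $W'=[1/16,7/16]^d$. For $h\le1/16$ and $y\in W'$, let $B_hF(y)$ be the alternating sum of $F$ over the vertices of $y+Q(h)$, so that
\[ B_hD(y)=\mu_D(y+Q(h)),\qquad D\in\Cop. \]
The linear operator $B_h:L^2([0,1]^d)\to L^2(W')$ has norm at most $2^d$.

\head{Lemma 4.3.} Let $2\eta/N\le h\le\eta N^{-1/d}$, $v=h^d/N$ and $g=B_hC^\sigma$. Then $g\ge0$, $g=\gamma\omega$ on the disjoint cubes $z+Q(h/2)$, $z\in\mathcal Z$, and $\|g\|_2^2\asymp v$. If $g_1,\dots,g_M$ are independent copies of $g$ and $M\le h^{-d}$, then with probability at least $3/4$,
\begin{equation}\label{proj}
\frac1M\sum_{j=1}^M\|\Pi g_j\|_2^2\lesssim v\left(\sqrt{\frac{\operatorname{rank}\Pi}{M}}+Nh^d\right)
\end{equation}
simultaneously for all orthogonal projections $\Pi$ of finite rank in $L^2(W')$.

\head{Proof.} Let $k_h$ be the convolution of $\I_{Q(h)}$ with the uniform distribution on $Q(\eta/N)$. It is even, has integral $(2h)^d$, and satisfies $\I_{Q(h/2)}\le k_h\le\I_{Q(2h)}$. We have $g=\gamma\omega\sum_{z\in\mathcal Z}k_h(\cdot-z)$. The cubes $z+Q(2h)$ lie in $W'$, and they are disjoint by (P.1), because $(4h)^d<a/N$. This proves the first assertions.

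For $f\in L^2(W')$, extended by zero, $\langle g,f\rangle=\gamma S(\I_W\,(k_h*f))$. By (P.3) and Young's inequality,
\[ \|\E g\|_2^2\lesssim h^{2d}=vNh^d,\qquad\Var\langle g,f\rangle\lesssim vh^d\|f\|_2^2. \]
Put $\tilde g_j=g_j-\E g$. Then $\|\tilde g_j\|_2^2\lesssim v$, and conditioning on $\tilde g_i$ gives $\E\langle\tilde g_i,\tilde g_j\rangle^2\lesssim v^2h^d$ for $i\ne j$. The Hilbert-Schmidt norm of $G=\sum_j\tilde g_j\otimes\tilde g_j$ therefore satisfies
\[ \E\|G\|_{\mathcal S}^2=\sum_{i,j}\E\langle\tilde g_i,\tilde g_j\rangle^2\lesssim Mv^2+M^2v^2h^d\lesssim Mv^2. \]
By Markov's inequality, $\|G\|_{\mathcal S}\lesssim v\sqrt M$ with probability at least $3/4$. On this event, \eqref{proj} follows from
\[ \sum_j\|\Pi\tilde g_j\|_2^2=\operatorname{tr}(\Pi G)\le\sqrt{\operatorname{rank}\Pi}\,\|G\|_{\mathcal S} \]
and the bound on $\|\E g\|_2^2$.\fin

\head{Proposition 4.1.} There are constants $b\ge4$ and $N_0$, depending only on $d$, with the following property. Let $N\ge N_0$ be a power of two, and let $M$ be an integer with $bN\le M\le N^d$. Then there are copulas $C_1,\dots,C_M$ such that $\|C_j-C_0\|_\infty\lesssim(\log N)^{d-1}/N$ and, for every linear space $V\subset L^2([0,1]^d)$ of dimension at most $M/b$,
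\begin{align}
\frac1M\sum_{j=1}^M\dist_2(C_j,V)^2&\gtrsim\frac1{NM},\label{low1}\\
\frac1M\sum_{j=1}^M\dist_2(C_j,V\cap\Cop)^2&\gtrsim\frac1{N^2\rho(N)}.\label{low2}
\end{align}

\head{Proof.} Take independent copies $(C_j,\mathcal Z_j,\Theta_j)$ of $(C^\sigma,\mathcal Z,\Theta)$. The uniform bound is \eqref{close}. If $b\ge\eta^{-d}$ and $N\ge16$, then Lemma 4.3 applies both with $h=M^{-1/d}$ and with $h=4\eta/N$. By Markov's inequality,
\begin{equation}\label{theta}
\frac1M\sum_j\Theta_j^2\lesssim N^2\rho(N)
\end{equation}
with probability at least $3/4$. Fix a realization for which \eqref{theta} and both instances of \eqref{proj} hold. The constants in these bounds do not depend on $b$ or $N_0$. Given $V$ and $h$, let $\Pi$ be the orthogonal projection onto $B_hV$, and let $g_j=B_hC_j$.

First take $h=M^{-1/d}$, so that $v=1/(NM)$ and $Nh^d\le1/b$. We have
\[ 4^d\dist_2(C_j,V)^2\ge\|g_j\|_2^2-\|\Pi g_j\|_2^2. \]
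The first term on the right is of order $v$, while the average of the second is $O(vb^{-1/2})$. This gives \eqref{low1} when $b$ is large.

Now take $h=4\eta/N$. We may assume that $V\cap\Cop$ is nonempty. Let $D_j\in V\cap\Cop$ be nearest to $C_j$, and put
\[ p_j=\sum_{z\in\mathcal Z_j}\mu_{D_j}(z+Q(h/2)). \]
For $y\in z+Q(h/2)$, we have $B_hD_j(y)\ge\mu_{D_j}(z+Q(h/2))$ and $g_j(y)\ge\gamma/N$. Both functions are nonnegative, so $\langle B_hD_j,g_j\rangle\ge\gamma vp_j$. On the other hand, $B_hD_j\le2h$ by \eqref{lip}, and $\int B_hD_j\le(2h)^d$. Hence $\|B_hD_j\|_2^2\lesssim v$. Since $B_hD_j$ lies in the range of $\Pi$,
\[ \gamma vp_j\le\langle B_hD_j,\Pi g_j\rangle\lesssim\sqrt v\,\|\Pi g_j\|_2. \]
By \eqref{proj} and the Cauchy-Schwarz inequality, $M^{-1}\sum_jp_j\lesssim(b^{-1/2}+N^{1-d})^{1/2}$. This average is therefore at most $m_0/2$ when $b$ and $N_0$ are large. Averaging the inequality of Lemma 4.2 over $j$, we obtain
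\[ \frac{m_0}2\le\Big(\frac1M\sum_j\Theta_j^2\Big)^{1/2}\Big(\frac1M\sum_j\|D_j-C_j\|_2^2\Big)^{1/2}. \]
Together with \eqref{theta}, this gives \eqref{low2}.\fin

\head{Theorem 4.1.} With the supremum taken over all conditional copula processes,
\[ \frac{K^{-1/d}}{\sqrt{\rho(K)}}\lesssim\sup e_K^+\le2dK^{-1/d}. \]
In particular, $\sup e_K^+\asymp K^{-1/d}$ for $d\ge4$.

\head{Proof.} The upper bound is in Lemma 2.1. Let $N$ be the least power of two with $N^d\ge b(K+1)$, and let $M=N^d$. For large $K$, Proposition 4.1 applies. Take $X$ uniform on $\{1,\dots,M\}$, with conditional copulas $C_1,\dots,C_M$. An affine space of dimension $K$ lies in a linear space of dimension at most $K+1\le M/b$, so the lower bound follows from \eqref{low2}.\fin

One can always turn the truncation \eqref{trunc} into a copula by projecting it in $L^2$ onto the convex set $\Cop$, and this does not increase the error. Theorems 3.1 and 4.1 show that any correction with this property must destroy the low rank. In the worst case, the corrected values span a space of dimension at least $K^{(d+1)/2-o(1)}$.

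\subsection*{5. Smoothness in the covariate and estimation}
Fix $s>0$, $L>0$ and an integer $p\ge1$, and let $r=\lceil s\rceil-1$. We consider the following hypothesis.

\medskip\noindent(H.1) -- The covariate takes values in $[0,1]^p$. For every $u$, the map $x\mapsto C_x(u)$ is $r$ times continuously differentiable, and its derivatives of order $r$ are H\"older continuous with exponent $s-r$ and constant $L$.

\medskip\noindent Let $\mathcal E_K$ and $\mathcal E_K^+$ be the suprema of $e_K$ and $e_K^+$ under (H.1), and put
\[ \theta=\max\Big(\frac1d,\frac sp\Big),\qquad\beta=\max\Big(\theta,\frac{1+\theta}2\Big). \]
Note that $\beta>\theta$ exactly when $s<p$.

\head{Theorem 5.1.}
\begin{itemize}
\item[(i)] If $s/p<1/d$ or $s/p\ge1$, then $\mathcal E_K\asymp K^{-\beta}$. In the remaining range,
\[ K^{-\beta}(\log K)^{-(d-1)/2}\lesssim\mathcal E_K\lesssim K^{-\beta}(\log K)^{2d}. \]
\item[(ii)] We always have $\mathcal E_K^+\gtrsim K^{-\theta}(\log K)^{-d}$. If $s\le\max(2,p/d)$, then $\mathcal E_K^+\lesssim K^{-\theta}$.
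\item[(iii)] There are a constant $c$ and a single process satisfying (H.1), with $X$ uniform, such that for all $K$,
\[ e_K\gtrsim K^{-\beta}(\log K)^{-c},\qquad e_K^+\gtrsim K^{-\theta}(\log K)^{-c}. \]
\end{itemize}
The upper bounds in (i) and (ii) can be achieved uniformly in $(x,u)$.

\head{Proof.} \emph{Upper bounds.} If $s/p\le1/d$, use \eqref{up1} and Lemma 2.1. Otherwise, divide $[0,1]^p$ into $m^p$ equal cubes. On each cube, interpolate $x\mapsto C_x$ by a polynomial of degree $\max(r,1)$ in each coordinate, using equally spaced nodes that include the vertices. This gives
\[ T_x=\sum_y\ell_y(x)C_y,\qquad\sum_y|\ell_y(x)|\le c_0, \]
where $y$ runs over $O(m^p)$ nodes and $c_0$ depends only on $s$ and $p$. The interpolation reproduces Taylor polynomials of degree $r$, so $\sup_x\|C_x-T_x\|_\infty\lesssim m^{-s}$. Choose $m^p\asymp K$ with at most $K/2$ nodes. Then $T_x$ lies in a fixed space of dimension at most $K/2$ and has error $O(K^{-s/p})$. This proves the upper bound in (i) for $s\ge p$. When $s\le2$, the interpolation is multilinear, so $T_x$ is a convex combination of copulas. This proves the upper bound in (ii).

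For $s<p$, we also approximate the residual. It is the distribution function of a signed measure whose variation is dominated by $\mu_{C_x}+\sum_y|\ell_y(x)|\mu_{C_y}$. Since $\Cop$ is convex,
\[ (C_x-T_x)/(1+c_0)\in\mathcal F_\delta\qquad\text{with }\delta\asymp K^{-s/p}. \]
Applying \eqref{up2} with $\lfloor K/2\rfloor$ further dimensions gives the error $O(K^{-(1+s/p)/2}(\log K)^{2d})$.

\emph{Lower bounds.} Let $m$ be the least integer with $M=m^p\ge b(K+1)$. Fix a smooth function $\chi$ with compact support in $(0,1)^p$ and values in $[0,1]$, equal to $1$ on a set of volume at least $1/2$. Let $\chi_1,\dots,\chi_M$ be its rescaled copies on the cubes of side $1/m$. Given copulas $C_0,C_1,\dots,C_M$, take $X$ uniform and set
\begin{equation}\label{bumps}
C_x=C_0+\sum_{j=1}^M\chi_j(x)(C_j-C_0).
\end{equation}
Each $C_x$ is a copula, and $C_X=C_j$ on $M$ disjoint events of probability at least $1/(2M)$. The H\"older constant in (H.1) is $O(M^{s/p}\max_j\|C_j-C_0\|_\infty)$.

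If $s<p$, we use the copulas of Proposition 4.1. We let $N$ be the least power of two such that
\[ N\ge M^{1/d}\quad\text{if }s/p<1/d,\qquad N\ge c_1M^{s/p}(\log M)^{d-1}\quad\text{if }1/d\le s/p<1. \]
For large $M$, we have $bN\le M\le N^d$. The H\"older constant is $O(M^{s/p}(\log N)^{d-1}/N)$. It tends to zero in the first case and is $O(1/c_1)$ in the second, so it is at most $L$ when $c_1$ and then $M$ are taken large. By \eqref{low1} and \eqref{low2},
\[ e_K\gtrsim(NM)^{-1/2},\qquad e_K^+\gtrsim N^{-1}\rho(N)^{-1/2}. \]
These give the stated lower bounds.

If $s\ge p$, we use instead $C_0(u)=u_1\cdots u_d$ and
\[ C_j(u)=C_0(u)+\delta\sin(2\pi ju_1)\sin(2\pi u_2)\prod_{i\ge3}u_i,\qquad\delta=M^{-s/p}/c_1. \]
For large $c_1$, we have $4\pi^2M\delta\le1$, so these functions are copulas, and (H.1) holds. The differences $C_j-C_0$ are orthogonal and have equal norms of order $\delta$. An affine space of dimension $K$ spans, together with $C_0$, a linear space of dimension at most $K+2\le M/2$. By Bessel's inequality, projection onto this space retains at most half of $\sum_j\|C_j-C_0\|_2^2$. Hence $e_K^+\ge e_K\gtrsim\delta\asymp K^{-s/p}$.

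\emph{A single process.} Choose disjoint cubes $J_i\subset[0,1]^p$ of side $1/(2i^2)$. For each large $i$, carry out the construction \eqref{bumps} with $K=2^i$ and with $L$ replaced by $L(2i^2)^{-s-1}$. This only requires $c_1$ to be multiplied by a fixed power of $i$, which preserves the conditions on $N$ and $M$. Rescale the resulting family to $J_i$, and put $C_x=C_0$ elsewhere. The copula $C_0$ does not depend on $i$. The rescaled perturbations have compact supports in the interiors of the $J_i$, and their H\"older constants are at most $L/(2i^2)$. Their sum therefore satisfies (H.1). Since $\mathbb{P}(X\in J_i)=(2i^2)^{-p}$, the lower bounds for $K=2^i$ lose only a power of $i$. Monotonicity in $K$ gives (iii).\fin

The suprema in Theorems 4.1 and 5.1 are unchanged if each $C_x$ is required to have a positive polynomial density. Indeed, one may replace $C_x$ by a Bernstein approximation of high degree, mixed with a small multiple of the independence copula. This preserves (H.1) and changes the process by an arbitrarily small amount in the uniform norm.

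We finish with estimation from $n$ independent copies of $(Y,X)$, when the margins are unknown and the trajectories $C_{X_i}$ are not observed. We use the loss
\[ \|\hat C-C\|_*^2=\int_{[0,1]^p}\|\hat C_x-C_x\|_2^2\,dx \]
and the following hypothesis, in which $0<s\le1$ and $0<c_X\le1$.

\medskip\noindent(H.2) -- The covariate takes values in $[0,1]^p$ and has a density at least $c_X$ there. The conditional margins are continuous, and $\|H_x-H_{x'}\|_\infty\le L|x-x'|^s$ for all $x,x'$.

\medskip\noindent Put $r_n=n^{-s/(2s+p)}$, the usual nonparametric rate. Divide $[0,1]^p$ into $m^p$ equal cubes, with $m=\lceil n^{1/(2s+p)}\rceil$. Let $\tilde H_x$ be the empirical distribution function of the responses whose covariates lie in the same cube as $x$. Let $\tilde C_x$ be the copula of $\tilde H_x$ obtained by multilinear extension, or the independence copula if the cube contains no observation. This is a histogram version of the estimator of \cite{gijbels}. A principal component analysis of its $m^p$ values, with equal weights and truncated after $K$ terms, gives an estimator $\hat C^K$ of the form \eqref{trunc}.

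\head{Corollary 5.1.} Under (H.2), and with no condition on the gaps between eigenvalues,
\[ \big(\E\|\hat C^K-C\|_*^2\big)^{1/2}\lesssim r_n+K^{-\beta}(\log K)^{2d}. \]
Among all estimators that are $K$-term expansions, with bases that may depend on the data, the number of terms needed to reach the rate $r_n$ uniformly under (H.2) is $r_n^{-1/\beta+o(1)}$. If the fitted values must be copulas, it is $r_n^{-1/\theta+o(1)}$.

\head{Proof.} Let $H$ have continuous margins $F_i$ and copula $C$. Let $H'$ have margins $F_i'$, and let $C'$ be any copula of $H'$. Given $u$, choose $y\in[-\infty,\infty]^d$ with $F_i(y_i)=u_i$. Comparing $C'(u)$ with $C'(F_1'(y_1),\dots,F_d'(y_d))=H'(y)$ by means of \eqref{lip}, we get
\begin{equation}\label{stab}
\|C-C'\|_\infty\le(d+1)\|H-H'\|_\infty.
\end{equation}
In particular, (H.2) implies (H.1) with constant $(d+1)L$.

Condition on which observations fall in the cube of $x$, and let $n_x$ be their number. Their responses are independent, with a common distribution function within $O(m^{-s})$ of $H_x$. By Kiefer's inequality \cite{kiefer}, the empirical distribution function of $k$ independent and identically distributed points in $\mathbb{R}^d$ has mean squared uniform error $O(1/k)$. Since $n_x$ is binomial with mean at least $c_Xn/m^p$, \eqref{stab} gives
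\[ \E\|\tilde C-C\|_*^2\lesssim m^{-2s}+\E(1+n_x)^{-1}\lesssim m^{-2s}+m^p/n\lesssim r_n^2. \]
Let $C^K$ be a best $K$-term approximation of $C$ for $\|\cdot\|_*$. As $\hat C^K$ is a best $K$-term approximation of $\tilde C$,
\[ \|\hat C^K-C\|_*\le\|C^K-\tilde C\|_*+\|\tilde C-C\|_*\le\|C^K-C\|_*+2\|\tilde C-C\|_*. \]
Theorem 5.1(i) now gives the risk bound, so $r_n^{-1/\beta+o(1)}$ terms suffice.

The estimators $\tilde C_x$ and $I_{\lceil1/r_n\rceil}\tilde C_x$ are copula-valued, and both have rate $r_n$. They use $O(r_n^{-p/s})$ and $O(r_n^{-d})$ terms respectively, and the smaller of these numbers is $O(r_n^{-1/\theta})$.

For the lower bounds, take the process of Theorem 5.1(iii) with $H_x=C_x$, which satisfies (H.2). For every sample, the loss of a $K$-term estimator is at least $e_K$, and it is at least $e_K^+$ if the fitted values are copulas.\fin

For example, with two responses that depend in a Lipschitz way on two covariates, the rate $n^{-1/4}$ requires $n^{1/3+o(1)}$ principal components, but $n^{1/2+o(1)}$ terms in a copula-valued expansion.

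\newpage
\begin{center}
\section*{Appendix}
\end{center}
A lattice $\mathbb L\subset\mathbb{R}^d$ is called admissible if $\inf\{\prod_i|z_i|:z\in\mathbb L\setminus\{0\}\}>0$. We use three published facts. Admissible lattices exist in every dimension \cite{frolov}. The dual $\mathbb L^*$ of an admissible lattice is admissible \cite[Lemma 3.1]{skriganov}. Finally, by Skriganov's theorem \cite{skriganov}, an admissible lattice of determinant $1$ satisfies
\begin{equation}\label{skr}
\big|\#(\mathbb L\cap R)-|R|\big|\le c(\mathbb L)\big(\log(2+|R|)\big)^{d-1}
\end{equation}
for every bounded box $R\subset\mathbb{R}^d$. The randomization below is due to Krieg and Novak \cite{krieg}, and the variance bound is due to Ullrich \cite{ullrich}. We include the proof because our normalization is slightly different.

\head{Lemma A.1.} There is $a=a(d)\in(0,1]$ such that, for every $N\ge2$, some random set $\mathcal P$ and random weight $\omega\in[1/N,2^d/N]$ satisfy (P.1)--(P.3).

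\head{Proof.} Fix an admissible lattice $\mathbb L$ of determinant $1$. Choose $a\le1$ such that $\prod_i|z_i|\ge a$ for all nonzero $z\in\mathbb L\cup\mathbb L^*$. Let $\Delta$ be a diagonal matrix whose diagonal is uniform on $[1,2]^d$, and let $y$ be independent of $\Delta$ and uniform on a fundamental domain of $\mathbb L$. Put
\[ \mathcal P=N^{-1/d}\Delta(\mathbb L+y),\qquad\omega=N^{-1}\det\Delta. \]
Property (P.1) is immediate. The preimage of a box $R\subset[0,1]^d$ under $z\mapsto N^{-1/d}\Delta(z+y)$ is a box of volume $|R|/\omega\le N$. Thus (P.2) follows from \eqref{skr}.

For fixed $\Delta$, the sum $S(g)$ is a bounded $\mathbb L$-periodic function of $y$. Its Fourier coefficient at $\zeta\in\mathbb L^*$ is $\hat g(N^{1/d}\Delta^{-1}\zeta)$, where $\hat g(\xi)=\int g(u)e^{-2\pi i\xi\cdot u}du$. Hence its mean is $\int g$, and Parseval's identity gives
\[ \Var S(g)=\sum_{\zeta\in\mathbb L^*\setminus\{0\}}\E\,\big|\hat g(N^{1/d}\Delta^{-1}\zeta)\big|^2. \]
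The density of $N^{1/d}\Delta^{-1}\zeta$ at a point $\xi$ is at most $2^d/\prod_i|\xi_i|$. It vanishes unless $\zeta$ lies in the box $R_\xi=\{\zeta:|\zeta_i|\le2N^{-1/d}|\xi_i|\text{ for all }i\}$. This box can be cut into $\lfloor|R_\xi|/a\rfloor+1$ boxes of volume less than $a$, each containing at most one point of $\mathbb L^*$. One of these points is the origin, so $R_\xi$ contains at most $4^d\prod_i|\xi_i|/(aN)$ nonzero points. The sum of the densities is therefore at most $8^d/(aN)$, and (P.3) follows from Plancherel's theorem.\fin

\end{document}
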